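\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\myparagraph}[1]{\par\smallskip\noindent\textbf{#1.}}
\newcommand{\FI}{\operatorname{FI}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Xcal}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sample Complexity of Frontier Integrals:\\ A Short Proof by Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frontier integral summarizes in one number how a generative model trades quality against diversity. Liu et al.\ (2021) bounded the error of its empirical estimator by combining an approximate Lipschitz property with an analysis of the missing mass. We prove their theorem in about a page and use neither. One minus the frontier integral is a sum of means, each monotone, homogeneous and no larger than the geometric mean, and these three facts bound the expected error at once. The resulting bound is also stronger: it has no missing mass term, and the expected error has no logarithmic factor. A second short argument gives the version for general $f$-divergences, under fewer assumptions.
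\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model can fail by producing implausible samples or by ignoring part of its target. The \emph{divergence frontier} of Djolonga et al.~\cite{djolonga} records both failures on one curve, and the \emph{frontier integral} $\FI$ of Liu et al.~\cite{liu} reduces that curve to a number. Both are computed from samples, so one needs to know how accurate the computed values are.

The main theorem of Liu et al.~\cite[Thm.~1]{liu} answers this for discrete distributions $P$ and $Q$. Given $n$ observations from each, it states that, for an absolute constant $C$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:liu1}
\big|\FI(\hat P_n,\hat Q_n)-\FI(P,Q)\big|\le C\Big[\Big(\sqrt{\tfrac{\log(1/\delta)}{n}}+\alpha_n(P)+\alpha_n(Q)\Big)\log n+\beta_n(P)+\beta_n(Q)\Big],
\end{equation}
where
\[
\alpha_n(P)=\sum_a\sqrt{P(a)/n},\qquad
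\beta_n(P)=\E\sum_{a:\,\hat P_n(a)=0}P(a)\max\Big\{1,\log\frac1{P(a)}\Big\}.
\]
It adds that, if each support has at most $k$ atoms, then $\alpha_n\le\sqrt{k/n}$, $\beta_n\le k\log n/n$, and
\begin{equation}\label{eq:liu2}
\big|\FI(\hat P_n,\hat Q_n)-\FI(P,Q)\big|\le C\Big[\sqrt{\tfrac{\log(1/\delta)}{n}}+\sqrt{\tfrac kn}+\tfrac kn\Big]\log n .
\end{equation}

The obstacle is that $\FI$ has unbounded derivatives where a mass approaches zero. The original proof therefore separates observed from unobserved atoms. For the former, it derives a Lipschitz bound with a logarithmic loss from a second-order Taylor expansion, which requires estimates on two derivatives of the generator of $\FI$. For the latter, it bounds a weighted missing mass.

We ask (a) whether this separation can be avoided, and (b) whether the logarithmic loss and the second-derivative estimates are needed. Both questions are settled by working with \emph{relative} errors and concavity instead of derivatives. An unobserved atom then simply has relative error one and needs no special treatment.

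\myparagraph{Outline}
Section~\ref{sec:frontiers} recalls the definitions and writes the frontier integral in terms of a mean. Section~\ref{sec:main} states a strengthening of \eqref{eq:liu1} and \eqref{eq:liu2}, which is proved in Appendices~\ref{app:prop} and~\ref{app:plugin}. Section~\ref{sec:fdiv}, on which that proof does not depend, treats general $f$-divergences, unequal sample sizes and the frontier itself. Beyond elementary analysis, the only result used without proof is McDiarmid's inequality.

\myparagraph{Related work}
The only earlier proof we know is that of \cite{liu}; the journal treatment by Pillutla et al.~\cite{mauve} follows the same route. We keep two things from it: the closed form of $\FI$, which we derive again, and the plan of bounding the expected error and then applying McDiarmid's inequality. Antos and Kontoyiannis~\cite{antos} used bounded differences of order $\log n/n$ in the same way for the empirical entropy. Minimax rates for several other divergences on large alphabets are given by Han et al.~\cite{han}.

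Our other ingredients are classical, and the contribution lies in combining them. The comparison of the geometric and logarithmic means is in Carlson~\cite{carlson}. That monotone homogeneous maps do not increase relative errors is a basic fact of nonlinear Perron--Frobenius theory~\cite{lemmens}. The quantity $\alpha_n$, and the total variation bound used for Section~\ref{sec:fdiv}, appear in Berend and Kontorovich~\cite{berend}. Audenaert~\cite[Thm.~11]{audenaert} proved the continuity bound of Lemma~\ref{lem:cont} for the interpolated KL and $\chi^2$ divergences, even for quantum states; we observe that for probability distributions it holds for every bounded $f$-divergence by Jensen's inequality.

\myparagraph{Notation}
All distributions live on a countable set $\Xcal$. The empirical measures $\hat P_n$ and $\hat Q_m$ come from two independent i.i.d.\ samples of sizes $n$ and $m$, and $k\in\mathbb N\cup\{\infty\}$ is the larger of the support sizes of $P$ and $Q$. We write $\tv(P,P')=\frac12\sum_a|P(a)-P'(a)|=\sum_a(P'(a)-P(a))_+$. Logarithms are natural and $0\log0=0$.

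\section{Divergence frontiers}\label{sec:frontiers}

For $\lambda\in(0,1)$ let $R_\lambda=\lambda P+(1-\lambda)Q$. The divergence frontier is the curve $\lambda\mapsto(\kl(P\Vert R_\lambda),\kl(Q\Vert R_\lambda))$, where $\kl$ is the Kullback--Leibler divergence. The linearized cost and the frontier integral are
\[
\mathcal L_\lambda(P,Q)=\lambda\,\kl(P\Vert R_\lambda)+(1-\lambda)\,\kl(Q\Vert R_\lambda),
\qquad \FI(P,Q)=2\int_0^1\mathcal L_\lambda(P,Q)\,\D\lambda .
\]

\myparagraph{The frontier integral as a sum of means}
For $p,q>0$, average the weighted harmonic means of $p$ and $q$:
\begin{equation}\label{eq:g}
g(p,q):=\int_0^1\frac{pq}{\lambda p+(1-\lambda)q}\,\D\lambda
=\begin{cases}pq\,\dfrac{\log p-\log q}{p-q},&p\ne q,\\ p,&p=q.\end{cases}
\end{equation}
Set $g(p,q)=0$ when $pq=0$.

\begin{lemma}\label{lem:g}
\emph{(a)} $\FI(P,Q)=1-\sum_a g(P(a),Q(a))$.

\emph{(b)} The function $g$ is symmetric, is nondecreasing and concave in each argument, and satisfies $g(cp,cq)=c\,g(p,q)$ for $c\ge0$.

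\emph{(c)} $g(p,q)\le\sqrt{pq}$.
\end{lemma}

The contribution of an atom to $\FI$ is $(p+q)/2-g(p,q)$, which is not monotone. Its linear part, however, sums to $1$ for every pair of distributions and causes no estimation error. Discarding it leaves the monotone function $g$.

\section{Main results}\label{sec:main}

\myparagraph{Sample complexity for the frontier integral}
Write $\Delta:=|\FI(\hat P_n,\hat Q_n)-\FI(P,Q)|$.

\begin{theorem}\label{thm:main}
Let $P$ and $Q$ be discrete, with finite or infinite supports, and let $n\ge2$. Then $\E\Delta\le\alpha_n(P)+\alpha_n(Q)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta\le\alpha_n(P)+\alpha_n(Q)+2\sqrt{\frac{\log(1/\delta)}n}\,\log n .
\end{equation}
If $k<\infty$, then $\alpha_n(P)$ and $\alpha_n(Q)$ are each at most $\sqrt{k/n}$.
\end{theorem}

Since $2\log n\ge1$ and $3\log n\ge2$, this gives \eqref{eq:liu1} with $C=2$ and \eqref{eq:liu2} with $C=3$, even with the terms $\beta_n$ and $k/n$ deleted.\footnote{The case $n=1$ has to be excluded, since the right side of \eqref{eq:liu2} then vanishes. The proof in \cite{liu} assumes $n\ge3$.} The remaining assertion of \cite[Thm.~1]{liu}, that $\beta_n\le k\log n/n$, is no longer needed; Lemma~\ref{lem:beta} checks it for completeness. In terms of sample complexity, accuracy $\epsilon$ is reached once $n\ge16k/\epsilon^2$ and $n/\log^2n\ge16\log(1/\delta)/\epsilon^2$.

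The reason for the bound on $\E\Delta$ is as follows. Empirical frequencies estimate masses $p$ and $q$ with expected relative errors at most $1/\sqrt{np}$ and $1/\sqrt{nq}$. Being monotone and homogeneous, $g$ does not amplify them. As $g(p,q)\le\sqrt{pq}$, the atom costs at most
\[
\sqrt{pq}\,\Big(\frac1{\sqrt{np}}+\frac1{\sqrt{nq}}\Big)=\sqrt{\frac qn}+\sqrt{\frac pn}.
\]
For the deviation term, concavity shows that one observation moves $\Delta$ by at most $g(1/n,1)=\log n/(n-1)$.

\section{Towards general $f$-divergences}\label{sec:fdiv}

\myparagraph{Bounded $f$-divergences}
Liu et al.\ also prove their theorem for a class of $f$-divergences and for unequal sample sizes \cite[Appx.~D]{liu}. Discarding the linear part shortens this version too.

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$, let $f^*(x)=xf(1/x)$, and extend both to $0$ by taking limits. Call $f$ a \emph{bounded generator} if $C_0:=f(0)$ and $C_0^*:=f^*(0)$ are finite. Its divergence is
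\[
D_f(P\Vert Q)=\sum_{a:\,Q(a)>0}Q(a)f\Big(\frac{P(a)}{Q(a)}\Big)+C_0^*\sum_{a:\,Q(a)=0}P(a)=D_{f^*}(Q\Vert P).
\]
The role of $g(x,1)$ is now played by
\[
\varphi_f(x):=C_0+C_0^*x-f(x),\qquad x\ge0 .
\]

\begin{theorem}\label{thm:f}
Let $N:=\min\{n,m\}\ge3$ and $\delta\in(0,1)$, and suppose that
\[
s:=\frac{\alpha_n(P)}2+\sqrt{\frac{\log(2/\delta)}{2n}},\qquad
t:=\frac{\alpha_m(Q)}2+\sqrt{\frac{\log(2/\delta)}{2m}}
\]
are finite. With probability at least $1-\delta$, simultaneously for all bounded generators $f$,
\begin{equation}\label{eq:f1}
\big|D_f(\hat P_n\Vert\hat Q_m)-D_f(P\Vert Q)\big|\le\varphi_f(s)+\varphi_{f^*}(t).
\end{equation}
Suppose in addition that $f$ is differentiable and that, for $x\in(0,1)$,
\begin{equation}\label{eq:A2}
|f'(x)|\le C_1\max\{1,\log(1/x)\},\qquad |(f^*)'(x)|\le C_1^*\max\{1,\log(1/x)\}.
\end{equation}
Put $L=(C_1+C_1^*)\log N+C_0+C_0^*$. Then the right side of \eqref{eq:f1} is at most
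\begin{equation}\label{eq:f2}
(C_1\log n+C_0^*)\,\alpha_n(P)+(C_1^*\log m+C_0)\,\alpha_m(Q)+L\sqrt{2\log(2/\delta)/N},
\end{equation}
and also at most $L\big(\sqrt{k/N}+\sqrt{2\log(2/\delta)/N}\big)$.
\end{theorem}

Boundedness and \eqref{eq:A2} are assumptions (A1) and (A2) of \cite{liu}. Their assumption (A3) on second derivatives is not used, their missing mass terms are absent, and no coefficient here exceeds the corresponding one there.\footnote{The display in \cite[Appx.~D.2]{liu} prints $\log(2/\delta)$ outside the square root. We compare with the form that its proof yields, which has the logarithm inside, as in \eqref{eq:liu1}. If $s$ or $t$ is infinite, their bound is vacuous.}

\myparagraph{Statistical consistency of the divergence frontiers}
Because one event serves all generators, the whole frontier is controlled at once. Let $\hat R_\lambda=\lambda\hat P_n+(1-\lambda)\hat Q_n$.

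\begin{corollary}\label{cor:frontier}
Take $m=n$ in Theorem~\ref{thm:f}. With probability at least $1-\delta$, for all $\lambda\in(0,1)$, both
\[
\lambda\,\big|\kl(\hat P_n\Vert\hat R_\lambda)-\kl(P\Vert R_\lambda)\big|
\quad\text{and}\quad
(1-\lambda)\,\big|\kl(\hat Q_n\Vert\hat R_\lambda)-\kl(Q\Vert R_\lambda)\big|
\]
are at most $(s+t)\log n$.
\end{corollary}

Hence every linearized cost has error at most $2(s+t)\log n$, and the frontier has $\ell_1$ error at most $2\lambda_0^{-1}(s+t)\log n$ on $[\lambda_0,1-\lambda_0]$. Since $\alpha_n\ge n^{-1/2}$, the difference between $\log(2/\delta)$ and $\log(1/\delta)$ affects only the absolute constant. This recovers \eqref{eq:liu1} and \eqref{eq:liu2} for $\mathcal L_\lambda$, as well as \cite[Cor.~2]{liu}.

\section{Conclusion}

Once its linear part is removed, the frontier integral is a sum of monotone, homogeneous, concave terms, and its sample complexity bound follows from these properties without any estimate on derivatives or on the missing mass. The one logarithm left in \eqref{eq:main} comes from using the worst-case influence of a single observation. A concentration inequality sensitive to the typical influence would be the natural tool for reducing it.

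\appendix
\part*{Appendix}

\section{Properties of the frontier integral}\label{app:prop}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
(a) Let $r=\lambda p+(1-\lambda)q$. An atom with masses $p,q$ contributes $\lambda p\log p+(1-\lambda)q\log q-r\log r$ to $\mathcal L_\lambda$. This is nonnegative by convexity, so we may integrate atom by atom. If $p\ne q$, substituting $r$ for $\lambda$ shows that the contribution to $\FI$ is
\[
p\log p+q\log q-\frac{\big[r^2\log r-r^2/2\big]_{r=q}^{r=p}}{p-q}=\frac{p+q}2-g(p,q).
\]
If $p=q$, the contribution and the right side are both zero. Now sum over the atoms.

(b) Symmetry and homogeneity are visible in \eqref{eq:g}. For $q>0$ and $\lambda\in(0,1)$, the integrand is a positive multiple of $p/(p+c)$ with $c>0$, which is increasing and concave in $p\ge0$. For $q=0$, $g$ vanishes.

(c) For distinct $p,q>0$, put $z=\frac12\log(p/q)$. Then $g(p,q)=\sqrt{pq}\;z/\sinh z\le\sqrt{pq}$. In all other cases equality holds.
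\end{proof}

\section{Plug-in estimator: statistical error}\label{app:plugin}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Statistical error.} Fix an atom, with true masses $p,q$ and empirical masses $\hat p,\hat q$. If $pq=0$, then $g(\hat p,\hat q)=g(p,q)=0$ almost surely. Otherwise put $u=\hat p/p$ and $v=\hat q/q$. Monotonicity and homogeneity give
\[
\min\{u,v\}\,g(p,q)\le g(\hat p,\hat q)\le\max\{u,v\}\,g(p,q).
\]
The variables $u$ and $v$ have mean $1$ and variances at most $1/(np)$ and $1/(nq)$. With Lemma~\ref{lem:g}(c),
\[
\E\big|g(\hat p,\hat q)-g(p,q)\big|\le\sqrt{pq}\,\big(\E|u-1|+\E|v-1|\big)\le\sqrt{q/n}+\sqrt{p/n}.
\]
Summing over the atoms and using Lemma~\ref{lem:g}(a) gives $\E\Delta\le\alpha_n(P)+\alpha_n(Q)$. If $k<\infty$, each of these two terms is at most $\sqrt{k/n}$ by Cauchy--Schwarz.

\emph{Concentration bound.} For $p\ge0$ and $q\in[0,1]$, monotonicity, concavity and $g(0,q)=0$ give
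\[
0\le g\big(p+\tfrac1n,q\big)-g(p,q)\le g\big(\tfrac1n,q\big)\le g\big(\tfrac1n,1\big)=\frac{\log n}{n-1}\le\frac{2\log n}n=:B .
\]
Changing one observation in either sample moves mass $1/n$ from one atom to another. One term of $\sum_a g(\hat P_n(a),\hat Q_n(a))$ then falls by at most $B$ and another rises by at most $B$, so $\Delta$ changes by at most $B$. McDiarmid's inequality (Theorem~\ref{thm:mcd}) for the $2n$ observations gives $\Delta\le\E\Delta+B\sqrt{n\log(1/\delta)}$ with probability at least $1-\delta$. This proves \eqref{eq:main}.
\end{proof}

\section{Bounded $f$-divergences: statistical error}\label{app:f}

We first show that $\varphi_f$ is a modulus of continuity for $D_f$; compare \cite[Thm.~11]{audenaert}.

\begin{lemma}\label{lem:cont}
For a bounded generator $f$, the function $\varphi_f$ is concave and nondecreasing with $\varphi_f(0)=0$. For all distributions $P,P',Q$,
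\[
\big|D_f(P\Vert Q)-D_f(P'\Vert Q)\big|\le\varphi_f\big(\tv(P,P')\big).
\]
\end{lemma}

\begin{proof}
Concavity and $\varphi_f(0)=0$ are immediate. Every chord of the convex function $f$ has slope at most $\lim_{x\to\infty}f(x)/x=C_0^*$, so $\varphi_f$ is nondecreasing. These three properties give $\varphi_f(y)-\varphi_f(x)\le\varphi_f((y-x)_+)$ for $x,y\ge0$.

Write $\E_Q$ for the average over an atom drawn from $Q$. By the definitions, $D_f(P\Vert Q)=C_0+C_0^*-\E_Q\,\varphi_f(P/Q)$, and this average lies in $[0,\varphi_f(1)]$ by Jensen's inequality. Using Jensen's inequality and monotonicity again,
\[
D_f(P\Vert Q)-D_f(P'\Vert Q)\le\E_Q\,\varphi_f\Big(\frac{(P'-P)_+}Q\Big)\le\varphi_f\big(\tv(P,P')\big).
\]
Now exchange $P$ and $P'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
As in \cite{berend}, the variance bound $\E|\hat P_n(a)-P(a)|\le\sqrt{P(a)/n}$ gives $\E\,\tv(\hat P_n,P)\le\alpha_n(P)/2$, and one observation changes $\tv(\hat P_n,P)$ by at most $1/n$. The same holds for $Q$ with $m$ in place of $n$. By Theorem~\ref{thm:mcd} and a union bound, with probability at least $1-\delta$,
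\begin{equation}\label{eq:event}
\tv(\hat P_n,P)\le s\quad\text{and}\quad\tv(\hat Q_m,Q)\le t .
\end{equation}
On this event, apply Lemma~\ref{lem:cont} to $f$ to replace $\hat P_n$ by $P$, and then to $f^*$ to replace $\hat Q_m$ by $Q$. This gives \eqref{eq:f1}.

Now assume \eqref{eq:A2}. Since $\alpha_n(P)\ge n^{-1/2}$ and $\log2>1/2$, we have $s\ge n^{-1/2}\ge1/n$. By concavity $\varphi_f(x)/x$ is nonincreasing. As $1/n<1/e$, it follows that
\[
\frac{\varphi_f(s)}s\le n\,\varphi_f(1/n)\le C_0^*+nC_1\int_0^{1/n}\log\frac1x\,\D x=C_0^*+C_1(1+\log n)=:K_n .
\]
Likewise $\varphi_{f^*}(t)\le K_m^*t$ with $K_m^*:=C_0+C_1^*(1+\log m)$. For $n\ge3$ we have $K_n\le2(C_1\log n+C_0^*)$, and $K_n/\sqrt n$ is nonincreasing, so $K_n/\sqrt n\le K_N/\sqrt N$. The analogous facts hold for $K_m^*$, and thus $K_n/\sqrt n+K_m^*/\sqrt m\le2L$. Inserting the definitions of $s$ and $t$ in $K_ns+K_m^*t$ gives \eqref{eq:f2}. Using $\alpha_n(P)\le\sqrt{k/n}$ and $\alpha_m(Q)\le\sqrt{k/m}$ first gives the last claim.
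\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
We have $\kl(P\Vert R_\lambda)=D_f(P\Vert Q)$ for
\[
f(x)=x\log\frac{x}{\lambda x+1-\lambda}-(1-\lambda)(x-1).
\]
This $f$ is convex with $f(1)=f'(1)=0$, $C_0=1-\lambda$ and $C_0^*=\log(1/\lambda)-(1-\lambda)$. Since $s\ge1/n$ and $\log n\ge1$,
\[
\varphi_f(s)=s\log\Big(1+\frac{1-\lambda}{\lambda s}\Big)\le s\log\frac n\lambda\le\frac{s\log n}\lambda,
\qquad
\varphi_{f^*}(t)=\log\Big(1+\frac{(1-\lambda)t}\lambda\Big)\le\frac{t\log n}\lambda .
\]
So \eqref{eq:f1} gives the first bound for all $\lambda$ on the event \eqref{eq:event}. Exchanging $(P,s,\lambda)$ with $(Q,t,1-\lambda)$ gives the second on the same event.
\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{theorem}[McDiarmid~\cite{mcdiarmid}]\label{thm:mcd}
Let $Z$ be a function of $M$ independent random variables that changes by at most $B$ when any one of them is changed. For $\delta\in(0,1)$, with probability at least $1-\delta$,
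\[
Z\le\E Z+B\sqrt{M\log(1/\delta)/2}.
\]
\end{theorem}

The last lemma is not used in any proof above. It is included because it is part of the statement of \cite[Thm.~1]{liu}.

\begin{lemma}\label{lem:beta}
If $P$ has at most $k$ atoms and $n\ge2$, then $\beta_n(P)\le k\log n/n$.
\end{lemma}

\begin{proof}
An atom of mass $y/n$ is unobserved with probability at most $e^{-y}$. Since $ye^{-y}\le1/e$ and $y\log(1/y)\le1/e$, it contributes at most
\[
\frac{ye^{-y}}n\max\Big\{1,\ \log n+\log\frac1y\Big\}\le\frac{1+\log n}{en}\le\frac{\log n}n. \qedhere
\]
\end{proof}

\end{document}
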